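\documentclass[11pt,a4paper]{amsart}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newtheorem*{example}{Example}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title[A sharp trade-off between linear and nonlinear parameters]{A sharp trade-off between linear and nonlinear parameters for energy minimisation in nonlinear approximation spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

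\begin{document}

\begin{abstract}
Many nonlinear discretisations of elliptic partial differential equations (PDEs) combine $n$ linear coefficients with $m$ nonlinear parameters that move the basis functions. The nonlinear parameters are the expensive ones, yet the classical lower bounds only see the total $n+m$. This work asks how much accuracy $m$ nonlinear parameters can buy when they depend continuously on the load, as they do under energy descent. For any convex class of loads, they improve on the best linear space of dimension $n+O(m)$ by a factor of at most $O(m^{1/2})$. For loads bounded in $L^p$ or $W^{s,p}$ with $p\le2$, the factor is $O(m^{1/p-1/2})$. Both exponents are optimal, and the constants do not depend on $n$, on the operator or on the regularity of the basis. The proof also gives a waist inequality for Kolmogorov widths. For the diffusion-reaction problem we determine the order of the optimal error for every pair $(n,m)$. When $p<2$, the adaptive rate is attained if and only if a fixed fraction of the parameters is nonlinear.
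\end{abstract}

\maketitle

\section{Introduction}

Free-knot splines, moving meshes and shallow neural networks have two kinds of unknowns. The coefficients of the basis functions enter linearly and are found by a linear solve. The parameters that position the basis functions enter nonlinearly, and each change in them requires a new assembly. Magueresse and Badia \cite{MB} describe such a space as a vector bundle with $n$-dimensional fibres over an $m$-dimensional set of parameters. They analyse an alternating minimisation of the energy and prove a nonlinear C\'ea lemma for it. Their framework imposes no relation between $n$ and $m$. In their companion work \cite{MB2} on splines in dimension $d$, the choices range from $m\asymp n^{1/d}$, for one tensor-product patch, to $m\asymp n$, for independent basis functions, which are much more expensive to assemble.

This raises the question of how many parameters have to be nonlinear. There are reasons to hope that a few are enough. A single parameter can move all $n$ basis functions at once, the derivatives of the basis can span $nm$ directions, and a smooth curve of subspaces can pass close to every solution of interest.

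The standard benchmark for nonlinear methods is the manifold width of DeVore, Howard and Micchelli \cite{DHM}, the best worst-case error obtainable with $N$ continuously selected parameters. Its order is known for Sobolev and Besov classes \cite{DKLT,Si} and for elliptic problems with loads in these classes \cite{DNS}. It is bounded below by the Bernstein width. For a convex set in a Hilbert space, the Kolmogorov width exceeds the Bernstein width by a factor $O(N)$, or $O(N^{1/2})$ if the set is symmetric \cite{Pu}; see \cite{KNU,Ul} for recent inequalities of this kind. Applied to a bundle, all these results use $N=n+m$. They do not distinguish $m=1$ from $m=n$, and they allow one nonlinear parameter to deliver the whole benefit of adaptivity.

Another line of work lets the solution choose its subspace from a finite library. The corresponding widths were introduced by Temlyakov \cite{Te} and are bounded below through entropy numbers \cite{Te,PW}. A bundle can be discretised into a library, but the size of that library depends on the modulus of continuity of the basis. It is not bounded in terms of $n$ and $m$, so counting gives no estimate that is uniform over the spaces of \cite{MB}.

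The obstruction that we use is topological. Yarotsky \cite{Ya} observed that gradient flow depends continuously on its target, and deduced from the Borsuk--Ulam theorem that a model with $N$ parameters cannot learn every point of an embedded $N$-sphere. To separate the two kinds of parameters, we need to know that a continuous map to $\RR^m$ has a level set that is far from every $n$-dimensional subspace, even when $n$ is much larger than $m$. Statements that some level set is large are called waist inequalities. They are known when size is measured by volume \cite{Gr,Kl} and, under topological restrictions, by Urysohn width \cite{BB}. We are not aware of one for Kolmogorov widths whose constant is independent of $n$.

\subsection*{Contributions}

We introduce a width $d_{n,m}(\cM)$ of a class of solutions $\cM$, and show that it is the optimal worst-case error of the iterates of the algorithm of \cite{MB}. Our main result, Theorem~\ref{thm:main}, compares it with the Kolmogorov widths $d_n(\cM)$:
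\[
d_{n,m}(\cM)\ \ge\ \tfrac1{10}\,(6m)^{-\tau}\,d_{n+400m}(\cM).
\]
Here $\tau=1/2$ for every convex class, symmetric or not, and $\tau=1/p-1/2$ for loads bounded in $L^p$ or $W^{s,p}$. The gain over linear methods is thus governed by $m$ in place of $n+m$. In particular, a bounded number of nonlinear parameters never improves a convergence rate. With $2n$ in place of $n$ and half the constant, the bound holds for arbitrary families of subspaces.

For the diffusion-reaction problem with loads in $W^{s,p}$, Theorem~\ref{thm:rates} gives matching upper and lower bounds for all $n$ and $m$:
\[
d_{n,m}\ \asymp\ (n+m)^{-(s+1)/d}\Big(\frac{n+m}{m}\Big)^{1/p-1/2}.
\]
It follows that, for $p<2$, the spaces of \cite{MB2} with patches of equal size can be trained continuously to the adaptive rate only if that size stays bounded.

The main new ingredient is a construction of $6m$ solutions that vary continuously with the nonlinear parameter and mostly remain well separated from the moving fibre and from each other. It uses the optimality condition of Kiefer and Wolfowitz \cite{KW}, and covers in general position in the manner of Kolmogorov and Ostrand \cite{Os}. We also borrow an odd map from \cite{Si}. The upper bounds adapt the continuous thresholding of \cite{DKLT}.

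\section{Abstract setting}

\subsection{Continuous problem}

Let $U$ be an infinite-dimensional real Hilbert space and let $a$ be a symmetric, coercive and continuous bilinear form on $U$. Distances, orthogonality and operator norms refer to the energy norm $\|v\|_a\doteq a(v,v)^{1/2}$. The Euclidean norm is written $|\cdot|$ and the transpose $x^*$. The solution $u$ for a load $\ell$ satisfies $a(u,\cdot)=\ell$, so we label loads by their solutions. The energy is
\[
\mathcal J_u(v)\doteq\tfrac12a(v,v)-a(u,v)=\tfrac12\|v-u\|_a^2-\tfrac12\|u\|_a^2 .
\]
The best accuracy of linear methods on a class $\cM\subset U$ is the Kolmogorov width
\[
d_n(\cM)\doteq\inf_{\dim W\le n}\ \sup_{u\in\cM}\dist(u,W),\qquad d_n(\emptyset)\doteq0,
\]
where $W$ ranges over linear subspaces. Since the PDE is linear, a class of solutions inherits the shape of its class of loads. We consider two shapes.

\begin{assumption}\label{ass:class}
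The class $\cM\subset U$ is non-empty and compact, and one of the following holds.
\begin{enumerate}
\item $\cM$ is convex. We then set $\tau\doteq1/2$.
\item $\cM$ is the closure of $\{Sf: f\in F,\ \|f\|_{L^p}\le1\}$, where $0<p\le2$, $F$ is a linear subspace of the $L^p$ space of some measure, and $S:F\to U$ is linear. We then set $\tau\doteq1/p-1/2$.
\end{enumerate}
\end{assumption}

The second case includes loads bounded in $W^{s,p}$ for integer $s$, because listing the derivatives of a function identifies $W^{s,p}$ with a subspace of an $L^p$ space.

\subsubsection{Diffusion-reaction problem}\label{sect:model}

Let $\Omega\subset\RR^d$ be a bounded Lipschitz domain, $U=H^1_0(\Omega)$ and
\[
a(u,v)=\int_\Omega(\boldsymbol K\nabla u\cdot\nabla v+\sigma uv),
\]
where $\boldsymbol K$ is symmetric, bounded and uniformly positive definite, and $\sigma\ge0$ is bounded. Let $S:H^{-1}(\Omega)\to U$ be the solution operator. Fix an integer $s\ge0$ and $1<p\le2$ such that
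\[
r\doteq\frac{s+1}{d}\ >\ \tau=\frac1p-\frac12 .
\]
Then $W^{s,p}(\Omega)$ is reflexive and compactly embedded in $H^{-1}(\Omega)$. The class
\[
\cM_{s,p}\doteq\{Sf:\|f\|_{W^{s,p}(\Omega)}\le1\}
\]
is therefore compact and satisfies Assumption~\ref{ass:class}(2).

\subsection{Separation of linear and nonlinear parameters}

As in \cite{MB}, an approximation space is given by a set $\XX\subset\RR^m$ of nonlinear parameters and a parametric basis $\varphi:\XX\to U^n$. The numbers $n,m\ge1$ are called $n_{\mathrm L}$ and $n_{\mathrm{NL}}$ there. The realisation, the fibres and the total space are
\[
\cR(w,\xi)\doteq\sum_{i=1}^nw_i\varphi_i(\xi),\qquad V_\xi\doteq\cR(\RR^n,\xi),\qquad V\doteq\bigcup_{\xi\in\XX}V_\xi ,
\]
and the discrete energy is $\cK_u\doteq\mathcal J_u\circ\cR$.

\begin{assumption}\label{ass:space}
The set $\XX$ is compact and convex with non-empty interior. The map $\varphi$ is continuous, and $\varphi_1(\xi),\dots,\varphi_n(\xi)$ are linearly independent for every $\xi\in\XX$.
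\end{assumption}

For a continuous basis and a parameter set of full dimension, these are Assumptions 1 and 2 of \cite{MB}. They imply that the orthogonal projection $P_\xi$ onto $V_\xi$ is continuous in operator norm.

\begin{definition}[Bundle width]
The bundle width of a compact class $\cM\subset U$ is
\[
d_{n,m}(\cM)\doteq\inf_{\XX,\varphi,\Xi}\ \max_{u\in\cM}\ \dist(u,V_{\Xi(u)}),
\]
where $(\XX,\varphi)$ satisfies Assumption~\ref{ass:space} and $\Xi:\cM\to\XX$ is continuous.
\end{definition}

\begin{remark}
Without the continuity of $\Xi$, the infimum would be zero already for $n=m=1$: take a curve through a fine net of $\cM$. Some condition on the class is needed too. If $\cM$ is an arc that avoids the origin, then $d_{1,1}(\cM)=0$, however slowly its Kolmogorov widths decay.
\end{remark}

\section{Algorithm}

\subsection{Two-step algorithm}

We recall the iteration in Algorithm 1 of \cite{MB}. Let $\psi$ be twice differentiable and $\mu$-strongly convex on $\XX$ for a norm $\|\cdot\|_\XX$, with Bregman divergence $D_\psi$. After a first update of the linear parameters, each iteration computes the mirror descent step
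\[
\xi_{k+1}=\operatorname*{arg\,min}_{\eta\in\XX}\ \gamma_k\langle\nabla_\XX\cK_u(w_k,\xi_k),\eta\rangle+D_\psi(\eta;\xi_k).
\]
It then obtains $w_{k+1}$ from the quadratic $\cK_u(\cdot,\xi_{k+1})$, either by minimising it exactly or by one steepest descent step from $w_k$ with exact line search.

Suppose that the linear solves are exact, that the reduced energy $\min_w\cK_u(w,\cdot)$ has a Lipschitz gradient, and that $\xi_0$ lies in a Bregman neighbourhood of its minimisers on which it is directionally convex. For a small constant step size, the nonlinear C\'ea lemma \cite[Corollary 1]{MB} then gives a constant $C_u$ such that
\begin{equation}\label{eq:cea}
\|\cR(w_k,\xi_k)-u\|_a^2\le\inf_{v\in V}\|v-u\|_a^2+C_u/k\qquad(k\ge1).
\end{equation}

\subsection{Dependence on the load}

We run the algorithm for every $u\in\cM$ under the following conditions, which involve no convexity of the energy in $\xi$.

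\begin{assumption}\label{ass:run}
\leavevmode
\begin{enumerate}
\item For all $u\in\cM$ and $w\in\RR^n$, the function $\cK_u(w,\cdot)$ has an $L(w)$-Lipschitz gradient with respect to $\|\cdot\|_\XX$, where $L>0$ is continuous and independent of $u$.
\item The initial guess is a continuous function of $u\in\cM$. Each step size $\gamma_k$ is a continuous function of $(u,w_k,\xi_k)$, with $0<\gamma_k\le2\mu/L(w_k)$.
\end{enumerate}
\end{assumption}

The first condition is the Lipschitz case of Assumption 4a of \cite{MB}, made uniform over the class. It does not require the basis to be differentiable in $U$. The second allows a fixed initial mesh as well as one computed from the load.

\begin{lemma}[Optimal error of the algorithm]\label{lem:algorithm}
Let $\cM$ be non-empty and compact. Under Assumptions~\ref{ass:space} and~\ref{ass:run}, and for either linear update, there is a single $u\in\cM$ such that
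\[
\|\cR(w_k,\xi_k)-u\|_a\ge d_{n,m}(\cM)\qquad\text{for all }k\ge0.
\]
Conversely, for each $\eps>0$ there are a space, an initial guess and step sizes satisfying these assumptions for which, with exact linear solves, the error is at most $d_{n,m}(\cM)+\eps$ for all $u\in\cM$ and all $k$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:algorithm}.\end{proof}

\begin{remark}
The step size restriction serves to obtain one solution that is bad at all iterations. For a fixed number of iterations, the lower bound holds by definition for any optimiser whose steps are continuous, including momentum methods.
\end{remark}

\section{Error analysis}

It is easy to find a solution that is far from a given fibre. The difficulty is that the solution then selects another fibre. We therefore construct a family of bad solutions for every value of the nonlinear parameter, continuously in that parameter (Lemmas~\ref{lem:normal} and~\ref{lem:frame}). A fixed point argument finds members of this family that select the parameter they were built for (Lemma~\ref{lem:antipodal}). These two steps give the lower bounds, and Lemma~\ref{lem:upper} gives the upper bounds.

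In this section $Y\subset\RR^m$ is a closed ball centred at the origin, and $y\mapsto B(y)$ is a norm-continuous map from $Y$ to the bounded operators on $U$. The main example is the Galerkin error operator $I-P_y$.

\subsection{Continuous families of bad solutions}

We first rescale the errors so that the largest ones have unit length and point in many directions.

\begin{lemma}[Normalisation]\label{lem:normal}
Let $\cD\subset U$ be compact, let $N\ge1$ be an integer, and let $0<\delta<\inf_{y}d_{2N}(B(y)\cD)$. There are an integer $D$ and operators $A(y):U\to\RR^D$, norm-continuous in $y$, such that for every $y\in Y$:
\begin{enumerate}
\item $|A(y)v|^2\le2\delta^{-2}\|B(y)v\|_a^2$ for all $v\in U$;
\item $|A(y)v|\le1$ for all $v\in\cD$;
\item some finitely supported probability measure $\pi_y$ on $\cD$ satisfies $|A(y)v|=1$ on its support and
\[
\int(z^*A(y)v)^2\,\mathrm d\pi_y(v)\le|z|^2/N\qquad\text{for all }z\in\RR^D.
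\]
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:normal}.\end{proof}

For fixed $y$, the last property lets us pick nearly orthogonal errors one after another. These choices must jump as $y$ varies. We fade each vector out before it jumps, and place the jumps in general position, so that at most $m$ vectors are affected at any point.

\begin{lemma}[Continuous frames]\label{lem:frame}
Let $\cD\subset U$ be compact, let $\cD_0$ be a dense subset of $\cD$, and let $0<\delta<\inf_yd_{384m}(B(y)\cD)$. There are finite sums
\[
t_j(y)=\sum_i\chi_{ji}(y)\,v_{ji}\qquad(1\le j\le6m),
\]
with $v_{ji}\in\cD_0$ and $\chi_{ji}:Y\to[0,1]$ continuous, such that for every $y\in Y$:
\begin{enumerate}
\item for each $j$, at most one of the numbers $\chi_{ji}(y)$ is non-zero;
\item if $\Gamma(y)$ is the Gram matrix of $B(y)t_1(y),\dots,B(y)t_{6m}(y)$, then $\Gamma(y)-\frac14\delta^2I$ is positive definite on a subspace of $\RR^{6m}$ of codimension at most $2m$.
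\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:frame}.\end{proof}

\subsection{Antipodal fixed points}

The next lemma combines the theorems of Brouwer and Borsuk--Ulam with a quadratic constraint. The constraint keeps the coefficients away from the directions that Lemma~\ref{lem:frame} does not control. Set
\[
Q\doteq\{x\in[-1,1]^{6m}:|x|^2\ge m\}.
\]

\begin{lemma}\label{lem:antipodal}
Let $H(y)$, $y\in Y$, be a continuous family of symmetric matrices of order $6m$, each positive definite on some subspace of codimension at most $3m$. For every continuous map $g:Y\times Q\to\operatorname{int}Y$, there is $(y,x)\in Y\times Q$ such that
\[
g(y,x)=g(y,-x)=y\qquad\text{and}\qquad x^*H(y)x\ge0.
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:antipodal}.\end{proof}

\subsection{The gain from nonlinear parameters}

The preceding lemmas yield an estimate in which the number of linear parameters does not appear.

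\begin{lemma}\label{lem:core}
Under Assumption~\ref{ass:class}, every continuous map $\Xi:\cM\to\operatorname{int}Y$ satisfies
\[
\max_{u\in\cM}\|B(\Xi(u))u\|_a\ge\tfrac1{10}(6m)^{-\tau}\inf_{y\in Y}d_{400m}(B(y)\cM).
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:core}.\end{proof}

Two choices of $B$ give our main result.

\begin{theorem}[Gain from nonlinear parameters]\label{thm:main}
Under Assumption~\ref{ass:class}, for all $n,m\ge1$,
\begin{equation}\label{eq:main}
d_{n,m}(\cM)\ge\tfrac1{10}(6m)^{-\tau}\,d_{n+400m}(\cM).
\end{equation}
Moreover, every continuous map $\Xi:\cM\to\RR^m$ satisfies the waist inequality
\begin{equation}\label{eq:waist}
\sup_{y\in\RR^m}d_n\big(\Xi^{-1}(y)\big)\ge\tfrac1{20}(6m)^{-\tau}\,d_{2n+400m}(\cM).
\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

Inequality \eqref{eq:waist} bounds $\sup_u\dist(u,V_{\Xi(u)})$ from below for any family of subspaces $V_y$ of dimension at most $n$. The basis may degenerate or jump, and the set of parameters need not be convex.

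Letting $k\to\infty$ in \eqref{eq:cea}, for the solution given by Lemma~\ref{lem:algorithm}, shows which spaces the nonlinear C\'ea lemma can cover.

\begin{corollary}\label{cor:cea}
Under Assumptions~\ref{ass:class}--\ref{ass:run}, if \eqref{eq:cea} holds for every $u\in\cM$, then
\[
\sup_{u\in\cM}\ \inf_{v\in V}\|v-u\|_a\ge\tfrac1{10}(6m)^{-\tau}\,d_{n+400m}(\cM).
\]
\end{corollary}

Spaces with a smaller best approximation error exist. On such a space, every continuous initialisation fails to lead to a global minimiser for some load.

\begin{remark}
Keeping the best of $R$ continuous selections $\Xi_1,\dots,\Xi_R$ is a discontinuous operation. However, under Assumption~\ref{ass:space} the selected fibre is determined by the $R(m+1)$ continuous quantities $\Xi_i(u)$ and $\dist(u,V_{\Xi_i(u)})$. Hence \eqref{eq:waist} covers $R$ restarts, with $R(m+1)$ in place of $m$.
\end{remark}

\subsection{Sharp rates}

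The lower bound is attained, up to constants, on classes with compressible expansions. It is enough to move one basis function.

\begin{lemma}\label{lem:upper}
Let $0<p\le2$ and $\tau=1/p-1/2$. Let $(e_i)_{i\ge1}\subset U$ satisfy $\|\sum_iz_ie_i\|_a\le\|z\|_{\ell^2}$ for all $z\in\ell^2$. Suppose that every element of a compact class $\cM$ can be written as $u=\sum_ic_i(u)e_i$, with $c_i$ continuous on $\cM$, and that the numbers
\[
\rho_l\doteq\sup_{u\in\cM}\Big(\sum_{i>l}|c_i(u)|^p\Big)^{1/p}
\]
tend to zero. Then, with $q\doteq\lfloor m/3\rfloor$,
\[
d_{n,m}(\cM)\le(q+1)^{-\tau}\rho_{n+q-1}.
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

\begin{example}
Let $e_1,\dots,e_D$ be orthonormal. Their squared distances to a subspace of dimension $l\le D$ add up to at least $D-l$, so
\begin{equation}\label{eq:orthonormal}
d_l(\{e_1,\dots,e_D\})\ge(1-l/D)^{1/2}.
\end{equation}
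Let $\cM$ be the unit $\ell^p$ ball in these coordinates, with $D\ge2(n+400m)$. Then $d_{n+400m}(\cM)\ge2^{-1/2}$, while Lemma~\ref{lem:upper} gives $d_{n,m}(\cM)\le(m/3)^{-\tau}$. The factor $m^{-\tau}$ in \eqref{eq:main} is therefore optimal for every $n$, $m$ and $p$, up to a constant depending on $p$. The case $p=1$ shows the same for convex classes.
\end{example}

For the model problem we obtain the order of the optimal error for every division of the parameters.

\begin{theorem}[Diffusion-reaction problem]\label{thm:rates}
In the setting of Section~\ref{sect:model},
\[
d_{n,m}(\cM_{s,p})\asymp(n+m)^{-r}\Big(\frac{n+m}{m}\Big)^{\tau}\qquad(n,m\ge1),
\]
with constants independent of $n$ and $m$. The lower bound also holds for $\sup_u\dist(u,V_{\Xi(u)})$ whenever $\Xi:\cM_{s,p}\to\RR^m$ is continuous and the $V_y$ are arbitrary subspaces of dimension at most $n$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:rates}.\end{proof}

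The first factor is the adaptive rate. The second depends only on the fraction of parameters that are nonlinear. If $m\asymp n^\kappa$ with $0\le\kappa\le1$, the optimal exponent is $r-(1-\kappa)\tau$, which interpolates between the linear and the adaptive exponents.

Consider now a conforming sum of tensor-product free-knot patches of fixed degree, as in \cite{MB2}. A patch with $q^d$ B-splines has $O(q)$ knots. If there are $n$ B-splines in total, then $m\le Cnq^{1-d}$, and Theorem~\ref{thm:rates} gives the following.

\begin{corollary}\label{cor:patches}
If each patch carries $q^d$ B-splines and the knots depend continuously on $u\in\cM_{s,p}$, then the worst-case error is at least $c\,n^{-r}q^{(d-1)\tau}$, where $c>0$ is independent of $n$ and $q$.
\end{corollary}

Take for instance $d=3$ and loads bounded in $L^{3/2}$. The best linear spaces converge like $n^{-1/6}$, and the best spaces with $m\asymp n$ like $n^{-1/3}$. A single continuously trained free-knot patch cannot converge faster than $n^{-2/9}$.

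\section{Conclusion}

We have quantified what nonlinear parameters contribute to energy minimisation in the framework of \cite{MB}. Up to a shift of $O(m)$ in the dimension, they reduce the worst-case error by a factor of at most $O(m^{1/2})$ on convex classes and $O(m^{1/p-1/2})$ on $L^p$ classes, however many basis functions they control. For the diffusion-reaction problem with $p<2$, the adaptive rate requires a fixed fraction of nonlinear parameters.

The upper bounds use an initial guess that depends on the load, and they carry no claim about conditioning or cost. We have not shown that free-knot patches attain the bound of Corollary~\ref{cor:patches}. The lower bounds concern the worst case over a class; for a randomised method they apply to each fixed random seed, and the bad load may depend on the seed. Finally, the constants have not been optimised. It would be interesting to know whether \eqref{eq:main} holds, up to a constant, with the index $n+m$.

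\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:algorithm}}\label{app:algorithm}

\begin{proof}
The map $(u,w)\mapsto\cK_u(w,\cdot)$ is continuous with values in $C(\XX)$. Locally in $(u,w)$, these functions are uniformly bounded and have uniformly Lipschitz gradients. Since $\XX$ has interior points, their gradients are also uniformly bounded. By the Arzel\`a--Ascoli theorem they are relatively compact in $C^1(\XX)$, so the map is continuous with values in $C^1(\XX)$. Thus $\nabla_\XX\cK_u(w,\xi)$ is jointly continuous.

The mirror step is the unique minimiser, over a compact set, of a jointly continuous function. It is therefore continuous in $(u,w_k,\xi_k)$. The exact linear solve is continuous by Assumption~\ref{ass:space}. The steepest descent step adds a multiple of the residual. The multiplier is continuous where the residual is non-zero, and it is bounded by the inverse of the smallest eigenvalue of the stiffness matrix. This step is therefore continuous as well. By induction, $\xi_k$ and $E_k(u)\doteq\|\cR(w_k,\xi_k)-u\|_a$ are continuous on $\cM$.

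The descent estimate in the proof of \cite[Lemma 3]{MB} reads
\[
\cK_u(w_k,\xi_{k+1})\le\cK_u(w_k,\xi_k)-\big(\mu/\gamma_k-L(w_k)/2\big)\|\xi_{k+1}-\xi_k\|_\XX^2 .
\]
Neither linear update increases the energy, so $E_{k+1}\le E_k$. Since $E_k(u)\ge\dist(u,V_{\xi_k(u)})$, the sets $\{u\in\cM:E_k(u)\ge d_{n,m}(\cM)\}$ are non-empty. They are compact and nested, so they have a common point. This passage to all iterations is the argument used for gradient flow in \cite{Ya}.

For the converse, take $(\XX,\varphi,\Xi)$ within $\eps/2$ of the infimum. Replace $\varphi$ by a polynomial map that is uniformly so close to it that Assumption~\ref{ass:space} persists and the error grows by at most $\eps/2$. Assumption~\ref{ass:run}(1) then holds with $L(w)=C(1+|w|^2)$. Start from $\xi_0=\Xi(u)$, take $\gamma_k=\mu/L(w_k)$, and use $E_k\le E_0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:normal}}\label{app:normal}

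\begin{proof}
The set $\{B(y)v:y\in Y,v\in\cD\}$ is compact. Hence there is an orthogonal projection $\Pi$ of finite rank such that $B_y\doteq\Pi B(y)$ satisfies $d_{2N}(B_y\cD)>\delta$ for all $y$. Identify the range of $\Pi$ isometrically with $\RR^D$ and put $\kappa\doteq2N/\delta^2$.

Let $\mathcal C_y$ be the convex hull of the matrices $(B_yv)(B_yv)^*$, $v\in\cD$. It is compact and depends continuously on $y$ in the Hausdorff metric. The strictly concave function $\Sigma\mapsto\log\det(I+\kappa\Sigma)$ has a unique maximiser $\Sigma_y$ on $\mathcal C_y$, which is therefore continuous in $y$. Write
\[
\Sigma_y=\int(B_yv)(B_yv)^*\,\mathrm d\pi_y(v),\qquad G_y\doteq(I+\kappa\Sigma_y)^{-1},\qquad\rho_y^2\doteq\tr(G_y\Sigma_y),
\]
with $\pi_y$ a finitely supported probability measure. The optimality condition is $\tr(G_y(\Sigma-\Sigma_y))\le0$ for all $\Sigma\in\mathcal C_y$. It gives
\begin{equation}\label{eq:design}
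(B_yv)^*G_y(B_yv)\le\rho_y^2\qquad(v\in\cD).
\end{equation}
The left-hand side has mean $\rho_y^2$ under $\pi_y$, so equality holds on the support of $\pi_y$.

We claim that $\kappa\rho_y^2\ge N$. Suppose not. Since $\tr(I-G_y)=\kappa\rho_y^2$, the matrix $G_y$ then has fewer than $2N$ eigenvalues in $(0,1/2]$. Let $W$ be the span of the corresponding eigenvectors. By \eqref{eq:design},
\[
\dist(B_yv,W)^2\le2(B_yv)^*G_y(B_yv)\le2\rho_y^2<2N/\kappa=\delta^2\qquad(v\in\cD).
\]
This contradicts $d_{2N}(B_y\cD)>\delta$ and proves the claim.

Set $A(y)\doteq\rho_y^{-1}G_y^{1/2}B_y$. Property (1) follows from $G_y\preceq I$ and $\rho_y^2\ge\delta^2/2$. Property (2) is \eqref{eq:design}. Property (3) follows from the equality case of \eqref{eq:design} and from
\[
\rho_y^{-2}G_y^{1/2}\Sigma_yG_y^{1/2}=(\kappa\rho_y^2)^{-1}(I-G_y)\preceq N^{-1}I.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:frame}}\label{app:frame}

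\begin{proof}
Let $A$ be given by Lemma~\ref{lem:normal} with $N\doteq192m$.

\emph{Covers in general position.} By a layer we mean a finite cover of $Y$ by the closed cells
\[
C_i=\{y\in Y:|y-b_i|^2+c_i\le|y-b_l|^2+c_l\text{ for all }l\},
\]
with centres $b_i\in\mathbb Q^m$ and weights $c_i\in\RR$. Cells are counted by their indices, and empty cells are ignored. We construct $6m$ layers in succession. The number $1$ and the weights of all layers are kept linearly independent over $\mathbb Q$, which excludes only countably many values for each new weight. If the centres form an $h$-net of $Y$ and $0<c_i<h^2$, then $C_i$ lies within $\sqrt2h$ of $b_i$. Each new layer can thus be made arbitrarily fine.

Let $\nu_j(y)\ge1$ be the number of cells of layer $j$ that contain $y$. At every stage,
\begin{equation}\label{eq:excess}
\sum_j(\nu_j(y)-1)\le m\qquad(y\in Y).
\end{equation}
To see this, fix in each layer one cell $C_i$ containing $y$. Every other cell $C_l$ of that layer containing $y$ gives an equation
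\[
2(b_l-b_i)^*y=|b_l|^2-|b_i|^2+c_l-c_i .
\]
If there were more than $m$ equations in total, the vectors $b_l-b_i\in\mathbb Q^m$ would satisfy a non-trivial rational linear relation. The right-hand sides would satisfy the same relation. Each of the weights $c_l$ occurs in only one equation, so this contradicts their independence.

\emph{Choice of the vectors.} Suppose that the layers before $j$ have been constructed, with a vector $v_C\in\cD_0$ for each of their cells $C$. Define
\[
\Phi_j(y,v)\doteq\big(1-|A(y)v|^2\big)^2+2\sum_{C\ni y}\big((A(y)v_C)^*A(y)v\big)^2,
\]
where the sum runs over the cells of the earlier layers that contain $y$. By \eqref{eq:excess} it has at most $j-1+m$ terms. By properties (2) and (3) of Lemma~\ref{lem:normal}, the mean of $\Phi_j(y,\cdot)$ under $\pi_y$ is at most $2(j-1+m)/N$. Since $\cD_0$ is dense, for each $y$ there is $v\in\cD_0$ with
\begin{equation}\label{eq:greedy}
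\Phi_j(y,v)<(2j-1+2m)/N .
\end{equation}
The earlier cells are closed and finite in number. A point close to $y$ therefore belongs only to cells that contain $y$, and \eqref{eq:greedy} holds with the same $v$ on a neighbourhood of $y$. By the Lebesgue number lemma, we can take layer $j$ so fine that each of its cells $C_{ji}$ lies in one such neighbourhood. This gives vectors $v_{ji}\in\cD_0$ that satisfy \eqref{eq:greedy} for all $y\in C_{ji}$.

\emph{Cut-off functions.} Let $Z_j$ be the compact set where $\nu_j\ge2$. By \eqref{eq:excess}, any $m+1$ of these sets have empty intersection. By compactness there is $\eta>0$ such that, for every $y\in Y$, the set
\[
\mathcal I(y)\doteq\{j:\dist(y,Z_j)\ge\eta\}
\]
has at least $5m$ elements. Here $\dist(y,\emptyset)=\infty$. Put $\chi_{ji}(y)\doteq\min(1,\dist(y,Z_j)/\eta)$ on $C_{ji}$, and $\chi_{ji}\doteq0$ elsewhere. This function is continuous on $C_{ji}$ and vanishes on all the other cells of layer $j$. It is therefore continuous on $Y$, and property (1) holds.

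\emph{The Gram matrix.} Fix $y$. For $j\in\mathcal I(y)$, the vector $t_j(y)$ is the one attached to the unique cell of layer $j$ containing $y$. Write the Gram matrix of $(A(y)t_j(y))_{j\in\mathcal I(y)}$ as $I+E$. By \eqref{eq:greedy}, the Frobenius norm of $E$ satisfies
\[
\|E\|_{\mathrm F}^2\le\sum_{j\in\mathcal I(y)}\Phi_j(y,t_j(y))<\sum_{j=1}^{6m}\frac{2j-1+2m}{N}=\frac{48m^2}{192m}=\frac m4 .
\]
Hence $E$ has fewer than $m$ eigenvalues in $(-\infty,-1/2]$. There is thus a subspace of dimension at least $4m$, made of vectors supported in $\mathcal I(y)$, on which $|\sum_jx_jA(y)t_j(y)|^2>|x|^2/2$ for $x\ne0$. Property (1) of Lemma~\ref{lem:normal} gives $x^*\Gamma(y)x>\delta^2|x|^2/4$ for these $x$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:antipodal}}\label{app:antipodal}

\begin{proof}
\emph{Linear equations that imply the constraint.} The $(3m+1)$-th smallest eigenvalue of $H(y)$ is positive and continuous in $y$, so it is at least $3\eta$ for some $\eta>0$. By the Weierstrass theorem there is a symmetric matrix $\tilde H(y)$, polynomial in $y$, with $H-2\eta I\preceq\tilde H\preceq H$ on $Y$. Write $\tilde H=\tilde H_+-\tilde H_-$ for its decomposition into positive and negative parts. The matrix $\tilde H_-(y)$ is continuous, is semialgebraic in $y$, and has rank at most $3m$.

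We use two facts on semialgebraic sets \cite{BCR}: a projection does not increase the dimension, and the dimension of a set is at most that of its projection plus the largest dimension of a fibre. They show that
\[
Z\doteq\{(y,z):y\in Y,\ z\in\operatorname{Im}\tilde H_-(y),\ |z|=1\}
\]
has dimension at most $4m-1$. The set of triples $(\Lambda,y,z)$ with $\Lambda\in\RR^{4m\times6m}$, $(y,z)\in Z$ and $\Lambda z=0$ then has dimension at most
\[
4m-1+4m(6m-1)<24m^2 .
\]
Some matrix $\Lambda$ therefore occurs in no such triple, and it is injective on the image of every $\tilde H_-(y)$. For this matrix,
\begin{equation}\label{eq:constraint}
\Lambda\tilde H_-(y)x=0\quad\Longrightarrow\quad\tilde H_-(y)x=0\quad\Longrightarrow\quad x^*H(y)x\ge x^*\tilde H_+(y)x\ge0 .
\end{equation}

\emph{An odd map into $Q$.} We follow \cite[Proposition 2]{Si}. For $\theta=(\theta_0,\dots,\theta_{5m})$ in the unit sphere $\mathbb S^{5m}$, form the vector of values of the polynomial $\sum_l\theta_lt^l$ at $t=1,\dots,6m$. At least $m$ of its entries are non-zero. Divide it by the $m$-th largest modulus of its entries, and truncate each entry to $[-1,1]$. This defines a continuous odd map $\theta\mapsto x(\theta)$. At least $m$ entries of $x(\theta)$ equal $\pm1$, so $x(\theta)\in Q$.

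\emph{Existence of a zero.} Put $g_\pm\doteq g(y,\pm x(\theta))$, and define two maps from $Y\times\mathbb S^{5m}$ to $\RR^m\times\RR^{5m}$ by
\[
\Psi_0(y,\theta)\doteq(y;\ \theta_1,\dots,\theta_{5m}),\qquad
\Psi_1(y,\theta)\doteq\Big(y-\frac{g_++g_-}2;\ g_+-g_-,\ \Lambda\tilde H_-(y)x(\theta)\Big).
\]
In both maps the first $m$ components are even in $\theta$ and the other $5m$ are odd. They are therefore sections of the same vector bundle of rank $6m$ over the compact $6m$-dimensional manifold $Y\times\mathbb{RP}^{5m}$. The homotopy $(1-t)\Psi_0+t\Psi_1$ has no zero on the boundary of this manifold, because $t(g_++g_-)/2$ lies in the interior of $Y$. The section $\Psi_0$ has exactly one zero, which is transversal. The number of zeros modulo $2$ is invariant under such homotopies \cite[Chapter 5]{Hi}, so $\Psi_1$ has a zero. At this zero $g_+=g_-=y$, and \eqref{eq:constraint} gives the quadratic constraint.
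\end{proof}

\subsection{Proof of Lemma~\ref{lem:core}}\label{app:core}

\begin{proof}
We may assume that the infimum is positive. Fix $0<\delta<\inf_yd_{400m}(B(y)\cM)$. It suffices to find $u\in\cM$ with $\|B(\Xi(u))u\|_a\ge\frac1{10}(6m)^{-\tau}\delta$.

\emph{Convex classes.} Fix $u_0\in\cM$ and let $\cD=\cD_0=\cM-u_0$. Since $d_{384m}(B(y)\cD)\ge d_{384m+1}(B(y)\cM)$, Lemma~\ref{lem:frame} applies. The set $\cD$ is convex and contains the origin. Hence $t_j(y)\in\cD$, and
\[
u(y,x)\doteq u_0+\frac1{12m}\sum_{j=1}^{6m}(1+x_j)\,t_j(y)
\]
defines a continuous map from $Y\times Q$ to $\cM$. Apply Lemma~\ref{lem:antipodal} with $g(y,x)=\Xi(u(y,x))$ and $H=\Gamma-\frac14\delta^2I$. It gives two solutions $u_\pm=u(y,\pm x)$ with $\Xi(u_\pm)=y$ and
\[
\|B(y)(u_+-u_-)\|_a=\frac{(x^*\Gamma(y)x)^{1/2}}{6m}\ge\frac{\delta|x|}{12m}\ge\frac{\delta}{12\sqrt m}.
\]
One of them satisfies $\|B(y)u_\pm\|_a\ge\delta/(24\sqrt m)$. This is enough, because $24<10\sqrt6$.

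\emph{Classes of $L^p$ loads.} Apply Lemma~\ref{lem:frame} with $\cD=\cM$ and $\cD_0=\{Sf:f\in F,\|f\|_{L^p}\le1\}$. Write $v_{ji}=Sf_{ji}$ with $\|f_{ji}\|_{L^p}\le1$, and put $f_j(y)\doteq\sum_i\chi_{ji}(y)f_{ji}$. Then $Sf_j(y)=t_j(y)$ and $\|f_j(y)\|_{L^p}\le1$. Regard $f(y)=(f_j(y))_j$ as a function with values in $\RR^{6m}$, and set
\[
M(y)\doteq\int f(y)f(y)^*\,|f(y)|^{p-2},
\]
where the integrand is zero at points where $f(y)$ vanishes. Since $p\le2$, we have pointwise
\[
|f(y)|^p\le\sum_j|f_j(y)|^p\le\sum_{j,i}|f_{ji}|^p .
\]
Thus $M$ is continuous by dominated convergence. It is positive semi-definite, with $\tr M(y)=\int|f(y)|^p\le6m$. H\"older's inequality gives
\[
\int|x^*f(y)|^p\le\Big(\int|x^*f(y)|^2|f(y)|^{p-2}\Big)^{p/2}\Big(\int|f(y)|^p\Big)^{1-p/2},
\]
and so $\|x^*f(y)\|_{L^p}^2\le(6m)^{2\tau}x^*M(y)x$. Consequently
\[
u(y,x)\doteq\frac{\sum_jx_jt_j(y)}{(6m)^\tau\,\big(x^*(I+M(y))x\big)^{1/2}}
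\]
defines a continuous map from $Y\times Q$ to $\cM$.

At most $m$ eigenvalues of $M(y)$ exceed $6$. Hence $x^*(I+M(y))x\le7|x|^2$ on a subspace of codimension at most $m$. Together with property (2) of Lemma~\ref{lem:frame}, this shows that
\[
H(y)\doteq\Gamma(y)-\tfrac1{28}\delta^2(I+M(y))
\]
is positive definite on a subspace of codimension at most $3m$. Lemma~\ref{lem:antipodal}, applied to $g(y,x)=\Xi(u(y,x))$, gives $u=u(y,x)$ with $\Xi(u)=y$ and
\[
\|B(y)u\|_a^2=\frac{x^*\Gamma(y)x}{(6m)^{2\tau}\,x^*(I+M(y))x}\ge\frac{\delta^2}{28\,(6m)^{2\tau}} .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Let $P_W$ denote the orthogonal projection onto a finite-dimensional subspace $W$. If $(I-P_W)\cM$ lies within $\eps$ of a subspace $W'$, then $\cM$ lies within $\eps$ of $W+W'$. Hence
\begin{equation}\label{eq:shift}
d_l((I-P_W)\cM)\ge d_{l+\dim W}(\cM).
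\end{equation}

Let $(\XX,\varphi,\Xi)$ be admissible in the definition of $d_{n,m}$. Take a ball $Y$ that contains $\XX$ in its interior, and put $B(y)\doteq I-P_{\xi}$, where $\xi$ is the point of $\XX$ nearest to $y$. This map is continuous by Assumption~\ref{ass:space}, and $\|B(\Xi(u))u\|_a=\dist(u,V_{\Xi(u)})$. Lemma~\ref{lem:core} and \eqref{eq:shift} give \eqref{eq:main}.

To prove \eqref{eq:waist}, let $\eps>\sup_yd_n(\Xi^{-1}(y))$, and take a ball $Y$ that contains $\Xi(\cM)$ in its interior. For each $y\in Y$, choose a subspace $W_y$ of dimension at most $n$ such that $\dist(u,W_y)<\eps$ on $\Xi^{-1}(y)$. The image under $\Xi$ of $\{u\in\cM:\dist(u,W_y)\ge\eps\}$ is compact and does not contain $y$. Its complement $O_y$ is thus an open neighbourhood of $y$. Let $(\omega_i)$ be a partition of unity on $Y$ subordinate to a finite subcover $(O_{y_i})$, and set
\[
P(y)\doteq\sum_i\omega_i(y)P_{W_{y_i}},\qquad B(y)\doteq I-P(y).
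\]
For every $u\in\cM$,
\[
\|B(\Xi(u))u\|_a\le\sum_i\omega_i(\Xi(u))\dist(u,W_{y_i})<\eps .
\]
The operator $P(y)$ is positive semi-definite with trace at most $n$. Its eigenvectors with eigenvalue at least $1/2$ therefore span a subspace $W$ of dimension at most $2n$. The operator $B(y)$ preserves $W$ and $W^\perp$, and $B(y)\succeq\frac12I$ on $W^\perp$. Hence there is an operator $B'$ of norm at most $2$ with $B'B(y)=I-P_W$. By \eqref{eq:shift},
\[
2\,d_{400m}(B(y)\cM)\ge d_{400m}((I-P_W)\cM)\ge d_{2n+400m}(\cM).
\]
Lemma~\ref{lem:core} now shows that $\eps$ exceeds the right-hand side of \eqref{eq:waist}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:upper}}\label{app:upper}

\begin{proof}
Put $\rho\doteq\rho_{n+q-1}$. Fix $\eps>0$ and an integer $D\ge n+2q$ with $\rho_D\le\eps$. Let $\lambda(u)$ be the $(q+1)$-th largest of the numbers $|c_i(u)|$, $n+q\le i\le D$. For $i$ in this range, put
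\[
z_i(u)\doteq\operatorname{sign}(c_i(u))\max(|c_i(u)|-\lambda(u),0).
\]
The vector $z(u)$ is continuous in $u$ and has at most $q$ non-zero entries. Since $(q+1)\lambda^p\le\rho^p$,
\[
\sum_{i=n+q}^D|c_i-z_i|^2=\sum_{i=n+q}^D\min(|c_i|,\lambda)^2\le\lambda^{2-p}\rho^p\le(q+1)^{-2\tau}\rho^2 .
\]

Let $\Xi(u)\in\RR^m$ list the $q$ coefficients $c_n,\dots,c_{n+q-1}$ and the $2q$ moments $\sum_ii^lz_i$, $0\le l<2q$, followed by zeros. Vandermonde matrices are invertible, so these moments determine a vector with at most $q$ non-zero entries. Therefore
\[
\sum_{i=n}^{n+q-1}c_i(u)e_i+\sum_{i=n+q}^Dz_i(u)e_i=h(\Xi(u))
\]
for a function $h$ on $\Xi(\cM)$. It is continuous because $h\circ\Xi$ is continuous and $\cM$ is compact. Approximate $h$ within $\eps$ by a polynomial map $\tilde h$ with values in the span of $e_1,\dots,e_D$.

Let $\XX$ be a ball containing $\Xi(\cM)$. Let $\varphi_1,\dots,\varphi_{n-1}$ be a fixed orthonormal family whose span contains $e_1,\dots,e_{n-1}$. Put $\varphi_n(\xi)\doteq\tilde h(\xi)+\eps e$, where $e$ is a unit vector orthogonal to this family and to $e_1,\dots,e_D$. Assumption~\ref{ass:space} holds. The element $\sum_{i<n}c_i(u)e_i+\varphi_n(\Xi(u))$ of $V_{\Xi(u)}$ lies within $(q+1)^{-\tau}\rho+3\eps$ of $u$.
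\end{proof}

\subsection{Proof of Theorem~\ref{thm:rates}}\label{app:rates}

\begin{proof}
Constants may depend on $\Omega$, $a$, $s$ and $p$.

\emph{Lower bound.} We recall the proof of the classical estimate
\begin{equation}\label{eq:kolmogorov}
d_l(\cM_{s,p})\ge c\,l^{\tau-r}\qquad(l\ge1).
\end{equation}
Choose $2l$ disjoint cubes in $\Omega$ of side $h\asymp l^{-1/d}$, with $h\le1$. Let $b_1,\dots,b_{2l}$ be translated and dilated copies of a fixed smooth bump function, one in each cube. The loads $f_i\doteq c\,h^{s-d/p}b_i$ lie in the unit ball of $W^{s,p}(\Omega)$. The functions $v_i\doteq h^{1-d/2}b_i$ have disjoint supports and bounded energy norms. Hence $u\mapsto(a(u,v_i))_i$ maps $U$ to $\RR^{2l}$ with norm at most $C$. This map sends $Sf_i$ to the $i$-th coordinate vector multiplied by $\int f_iv_i\asymp h^{s+1-d\tau}\asymp l^{\tau-r}$. Now \eqref{eq:orthonormal} gives \eqref{eq:kolmogorov}. Inserting it in \eqref{eq:main} and \eqref{eq:waist} yields the lower bound $c\,m^{-\tau}(n+m)^{\tau-r}$ in both assertions.

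\emph{Upper bound.} Let $\mathcal E:W^{s,p}(\Omega)\to W^{s,p}(\RR^d)$ be a bounded linear extension operator whose values are supported in a fixed ball \cite[Chapter VI]{St}. Let $(\phi_\lambda)$ be a sufficiently smooth, compactly supported, orthonormal wavelet basis of $L^2(\RR^d)$. Write $|\lambda|\ge0$ for the level, with the scaling functions included in level $0$. The wavelet characterisation of Besov spaces \cite[Chapter 3]{Tr} and the embedding $W^{s,p}\subset B^s_{p,\infty}$ give
\[
\|g\|_{H^{-1}(\RR^d)}^2\asymp\sum_\lambda4^{-|\lambda|}\langle g,\phi_\lambda\rangle^2,\qquad
\Big(\sum_{|\lambda|=j}|\langle g,\phi_\lambda\rangle|^p\Big)^{1/p}\le C\,2^{-j(s-d\tau)}\|g\|_{W^{s,p}(\RR^d)} .
\]
Enumerate the wavelets whose supports meet the ball as $\lambda_1,\lambda_2,\dots$, by increasing level. For $u=Sf\in\cM_{s,p}$, put
\[
c_i(u)\doteq2^{-|\lambda_i|}\langle\mathcal Ef,\phi_{\lambda_i}\rangle,\qquad e_i\doteq2^{|\lambda_i|}S(\phi_{\lambda_i}|_\Omega).
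\]
Restriction is bounded from $H^{-1}(\RR^d)$ to $H^{-1}(\Omega)$. Hence $u=\sum_ic_i(u)e_i$ and $\|\sum_iz_ie_i\|_a\le C\|z\|_{\ell^2}$. The unit ball of $W^{s,p}(\Omega)$ is weakly compact, and $S$ is injective and compact on $W^{s,p}(\Omega)$. So $S$ is a homeomorphism from this ball, with its weak topology, onto $\cM_{s,p}$, and each $c_i$ is continuous.

The coefficients $c_i$ of level $j$ have $\ell^p$ norm at most $C2^{-jd(r-\tau)}$, and there are at most $C2^{jd}$ indices of level at most $j$. Summing a geometric series gives $\rho_l\le C(l+1)^{\tau-r}$. After rescaling $e_i$ and $c_i$ by a constant, Lemma~\ref{lem:upper} yields
\[
d_{n,m}(\cM_{s,p})\le C(q+1)^{-\tau}(n+q)^{\tau-r}\le C'm^{-\tau}(n+m)^{\tau-r}.\qedhere
\]
\end{proof}

\end{document}
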